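# On the Optimality of F-modeling based Empirical Bayes Estimation of Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Zhao proposed an empirical Bayes estimator of $N$ variances that uses only the empirical distribution function of the sample variances. They proved that, under moment conditions, it converges to the Bayes rule uniformly on bounded sets. We show that its risk is nevertheless infinite, and we repair it by a regularization without tuning parameters. With four or more degrees of freedom, the new estimator satisfies a finite-sample oracle inequality for every prior and every fixed vector of variances. With five or more, it is minimax up to a constant in a neighborhood of every prior. For priors on $[1,R]$ the minimax total regret then has exact order $\min\{N,\log(NR)\}$. With exactly four degrees of freedom, the minimax total regret over all priors has order $\log N$, whereas for any other number it has order $N$.

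**Keywords: compound decision, minimax regret, oracle inequality, uniform convergence.**

## 1 Introduction

An empirical Bayes procedure is commonly judged by its regret, the amount by which its total risk exceeds that of the Bayes rule. For Poisson means with light-tailed priors, the count-based estimator of Robbins (1956) has regret of the optimal order (Brown, Greenshtein & Ritov, 2013; Polyanskiy & Wu, 2021). It loses this property under heavy tails (Shen & Wu, 2022).

Less is known for variances. Berger (1980) improved on the standard estimators of gamma scale parameters. Robbins (1982) and Singh & Wei (1992) studied empirical Bayes estimation of scale parameters, where the posterior mean involves a tail integral of the marginal density. Muralidharan (2012) bounded the regret in the chi-square problem by the error in estimating that density and its derivative. Ignatiadis & Sen (2025) obtained nearly parametric Hellinger rates for the nonparametric maximum likelihood estimator.

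In a model that also has unknown means, Zhao & Sugasawa (2026) gave regret bounds for the means. In the same model, Ho (2025) bounded the total squared-error regret for the variances by a power of $\log N$ exceeding seven. His result requires exponential-type tails and variances bounded away from zero.

The closest work is that of Kwon & Zhao (2023). For a scale-invariant loss, they expressed the Bayes rule through the marginal distribution function and substituted the empirical one. Their main convergence result, Theorem 3.2, assumes two moment conditions and gives almost sure uniform convergence on a fixed bounded interval. It has no rate, leaves out a positive fraction of the observations, and does not control the risk.

In this article we keep their model and loss and show that a single quantity, an effective dimension $\mathcal E_N(G)$ of the prior $G$, governs the problem. For $k\ge5$ degrees of freedom and with no condition on $G$, it controls the number of units at which the estimator misses the Bayes rule, and it bounds the regret. It is also a lower bound on the worst-case regret of any estimator in a neighborhood of $G$. It is $O(\log N)$ for commonly used priors. We treat $k\le4$ as well, where the answers differ. We know of no earlier matching regret bounds for this problem.

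## 2 Regularized Empirical Bayes Estimator for Variances

Consider the model

$$
s_i^2\mid\sigma_i^2\overset{ind}{\sim}\sigma_i^2\chi_k^2/k,\qquad \sigma_i^2\overset{iid}{\sim}G,\qquad i=1,\dots,N,\tag{1}
$$

with $G$ a distribution on $(0,\infty)$, and the loss

$$
L_1(\hat\sigma^2)=\sum_{i=1}^N\left(\sigma_i^2/\hat\sigma_i^2-1\right)^2 .
$$

We allow the action $\hat\sigma_i^2=\infty$, an estimated precision of zero, which has loss one.

Put $\alpha=k/2$, $\beta=\alpha-2$ and $X_i=\alpha s_i^2$. Given $\sigma_i^2=\theta$, the variable $X_i$ is gamma with shape $\alpha$ and scale $\theta$. Define

$$
a(x,t)=(x/t)^{\alpha-1}\mathbb I(t>x),\qquad m(x,t)=(t/x-1)\,a(x,t).
$$

Both functions lie in $[0,1]$ when $k\ge4$. Let $\hat A(x)=\sum_ja(x,X_j)$ and $\hat M(x)=\sum_jm(x,X_j)$. With $\mu(z)=z^\beta e^{-z}/\Gamma(\alpha)$, their expectations are

$$
A(x)=N\int\frac x\theta\,\mu(x/\theta)\,dG(\theta),\qquad M(x)=N\int\mu(x/\theta)\,dG(\theta);
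$$

see (A.1) below. For $k\ge4$ these are finite for every $G$. In this notation, the Bayes rule and the estimator of Kwon & Zhao (2023) are

$$
\hat\sigma^2_{i,B}=X_i\frac{M(X_i)}{A(X_i)},\qquad \hat\sigma^2_{i,F}=X_i\frac{\hat M(X_i)}{1+\hat A(X_i)},
$$

except that $\hat\sigma^2_{i,F}=s_i^2$ at the largest observation. Closeness to the Bayes rule on bounded sets does not make the risk of $\hat\sigma^2_F$ small.

**Theorem 2.1.** *For every $k\ge1$, $N\ge2$ and prior $G$, $EL_1(\hat\sigma_F^2)=\infty$.*

The cause is that $\hat M$ can be near zero. We therefore propose the regularized F-modeling estimator

$$
\hat\sigma^2_{i,rF}=X_i\,\frac{1+\hat M(X_i)}{\beta_++\hat A(X_i)},\qquad \beta_+=\max(\beta,0).\tag{2}
$$

The added constant plays the role of the added count in Robbins' Poisson estimator. For $k\ge5$, the regularization amounts to adding a multiple of the invariant measure $d\theta/\theta$ to $NG$. At the largest observation, (2) then gives the best scale-equivariant estimator $ks_i^2/(k-4)$. For $k\le4$ it estimates that one precision by zero.

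Estimator (2) retains the convergence proved by Kwon and Zhao. Under their conditions, their Theorem 3.1 shows that eventually $1+\hat A(X_i)\ge cNX_i^{\alpha-1}$ and $\hat M(X_i)\ge cNX_i^{\alpha-2}$, for some $c>0$ and all $X_i$ in a given bounded set. Their moment conditions give $\max_i(X_i^{1-\alpha}+X_i^{2-\alpha})=o(N)$ almost surely. Hence $\hat\sigma^2_{i,rF}/\hat\sigma^2_{i,F}\to1$ uniformly on that set.

## 3 Theoretical Properties

From now on, $c$ and $C$ denote positive constants that depend only on $k$, unless stated otherwise. Write

$$
\operatorname{Reg}(\hat\sigma^2,G)=EL_1(\hat\sigma^2)-EL_1(\hat\sigma_B^2),\qquad 
\operatorname{Reg}^*_N(\mathcal G)=\inf_{\hat\sigma^2}\sup_{G\in\mathcal G}\operatorname{Reg}(\hat\sigma^2,G).
$$

These are totals over the $N$ units.

For $k\ge4$, define the effective dimension

$$
\mathcal E_N(G)=\int_0^\infty\frac{A(x)}{1+M(x)}\frac{dx}x .
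$$

We have $xM'=\beta M-A$ and $M(\infty)=0$. Also $M(0+)$ equals $0$ for $k\ge5$ and $N$ for $k=4$. Therefore

$$
\mathcal E_N(G)=\beta\int_0^\infty\frac{M}{1+M}\frac{dx}x\quad(k\ge5),\qquad \mathcal E_N(G)=\log(N+1)\quad(k=4).\tag{3}
$$

For $k\ge5$ and every $L\ge0$, the Appendix shows that

$$
\mathcal E_N(G)\le N,\qquad \mathcal E_N(G)\le C\left\{L+\log(N+1)+N\,G(|\log\sigma^2|>L)\right\}.\tag{4}
$$

Thus $\mathcal E_N(G)=o(N)$ for every prior. If $E(\sigma^{\eta}+\sigma^{-\eta})<\infty$ for some $\eta>0$, then $\mathcal E_N(G)=O(\log N)$. This covers all four simulation settings of Kwon and Zhao.

We begin with uniform convergence. Let $\nu(x)=\min\{A(x),M(x)\}$ and $\Delta_i=|\hat\sigma^2_{i,rF}/\hat\sigma^2_{i,B}-1|$.

**Theorem 3.1.** *Assume Model (1) with $k\ge4$ and any $G$. For $0<\epsilon\le1$ and $t\ge1$,*

$$
P\Big(\max_{i:\,\nu(X_i)\ge t}\Delta_i>\epsilon\Big)\le CNe^{-c\epsilon^2t}.
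$$

*If $k\ge5$, then also*

$$
E\,\#\{i:\nu(X_i)<t\}\le Ct\,\mathcal E_N(G),\qquad E\,\#\{i:\Delta_i>\epsilon\}\le C\epsilon^{-2}\mathcal E_N(G).
$$

*The same bounds hold with $\hat\sigma^2_F$ in place of $\hat\sigma^2_{rF}$.*

Suppose that $k\ge5$ and $\mathcal E_N(G)=O(\log N)$. Taking $t=(\log N)^2$ gives almost sure uniform convergence of the ratios over a set that omits $O(\log^3N)$ units on average. Among all $N$ units, only $O(\log N)$ are expected to miss the Bayes rule by a given percentage.

The next theorem is our main upper bound. It omits no unit, and its first part needs no prior.

**Theorem 3.2.** *Let $k\ge4$ and $N\ge1$.*

*(i) For any fixed $\sigma_1^2,\dots,\sigma_N^2>0$ with empirical distribution $G_N$,*

$$
EL_1(\hat\sigma^2_{rF})\le\inf_{\phi}EL_1\big(\phi(s_1^2),\dots,\phi(s_N^2)\big)+C\,\mathcal E_N(G_N),
$$

*where the infimum is over all measurable functions $\phi$.*

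*(ii) Under Model (1), $\operatorname{Reg}(\hat\sigma^2_{rF},G)\le C\,\mathcal E_N(G)$ for every $G$.*

In particular, the regret per unit tends to zero for every prior. The bound carries over to the two other problems that Kwon and Zhao considered, post-selection inference and finite Bayes inference.

**Corollary 3.1.** *Assume Model (1) with $k\ge4$. If the loss is summed only over a set $\mathcal C$ chosen from the data, the regret of (2) is at most $C\mathcal E_N(G)$. If (2) is evaluated at a new observation $s_0^2$ from the model, its regret for $\sigma_0^2$ is at most $C\mathcal E_{N+1}(G)/(N+1)$.*

We now show that Theorem 3.2 is sharp around every prior. For $\Lambda>1$, let $\mathcal H(G)$ be the set of priors that give each interval $(\Lambda^{j-1},\Lambda^j]$, $j\in\mathbb Z$, the same mass as $G$ does.

**Theorem 3.3.** *For each $k\ge5$ there is a $\Lambda$ such that, for every prior $G$ and every $N\ge1$,*

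$$
c\,\mathcal E_N(G)\le\operatorname{Reg}_N^*\{\mathcal H(G)\}\le\sup_{G'\in\mathcal H(G)}\operatorname{Reg}(\hat\sigma^2_{rF},G')\le C\,\mathcal E_N(G).
$$

So even a statistician who is told this histogram of the prior can improve on the worst-case regret of (2) by at most a constant factor. Like Polyanskiy & Wu (2021), we prove the lower bound with many orthogonal perturbations of a prior. Here a trace identity replaces their explicit orthogonal functions, and the perturbations act on many scales at once.

**Corollary 3.2.** *Let $k\ge5$ and $N\ge1$.*

*(i) For the priors supported on $[1,R]$, $\operatorname{Reg}^*_N\asymp\min\{N,\log(NR)\}$, uniformly in $R\ge2$.*

*(ii) For the priors with $E|\log\sigma^2|^p\le1$, where $p>0$, $\operatorname{Reg}^*_N\asymp N^{1/(p+1)}$, with constants depending on $k$ and $p$.*

*Estimator (2) attains both rates without knowledge of $R$ or $p$.*

Finally, we turn to small degrees of freedom.

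**Theorem 3.4.** *(i) For $k=4$, the minimax regret over all priors has order $\log(N+1)$, and (2) attains it. For every $k\ne4$ it has order $N$, even over the finitely supported priors.*

*(ii) Let $k\le4$, $R\ge2$ and $N\ge14$. The minimax regret over the priors on $[1,R]$ has order $\log N$, with constants depending on $R$, and (2) attains it.*

For $k\le3$, the proof of (i) uses only priors with at most two atoms, so some restriction such as the one in (ii) is necessary.

## 4 Conclusion

With one fixed regularization, F-modeling attains the optimal order of regret for compactly supported priors at every number of degrees of freedom. For $k\ge5$ it does so in a neighborhood of every prior, however heavy its tails. When the degrees of freedom are unequal and at least four, one may apply (2) within each group of equal degrees of freedom and add the bounds of Theorem 3.2.

We have not optimized the constants or tracked their dependence on $k$. For $k\le3$ we have not determined how the minimax regret depends on $R$. The results are theoretical, and a numerical comparison with other estimators remains to be made.

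## References

Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.* **8**, 545–571.

Brown, L. D., Greenshtein, E. & Ritov, Y. (2013). The Poisson compound decision problem revisited. *J. Amer. Statist. Assoc.* **108**, 741–749.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Ho, S. C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293, revised 2026.

Ignatiadis, N. & Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. *Ann. Statist.* **53**. arXiv:2303.02887.

Kwon, Y. & Zhao, Z. (2023). On F-modelling-based empirical Bayes estimation of variances. *Biometrika* **110**, 69–81. Theorem numbers refer to arXiv:1806.06377.

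Muralidharan, O. (2012). High dimensional exponential family estimation via empirical Bayes. *Statist. Sinica* **22**, 1217–1232.

Polyanskiy, Y. & Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1956). An empirical Bayes approach to statistics. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 157–163.

Robbins, H. (1982). Estimating many variances. In *Statistical Decision Theory and Related Topics III*, 251–261.

Shen, Y. & Wu, Y. (2022). Empirical Bayes estimation: when does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.

Singh, R. S. & Wei, L. (1992). Empirical Bayes with rates and best rates of convergence in $u(x)C(\theta)\exp(-x/\theta)$-family: estimation case. *Ann. Inst. Statist. Math.* **44**, 435–449.

Zhao, Z. & Sugasawa, S. (2026). Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.

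## Appendix A. Technical proofs

Write $z=x/\theta$, $r=A/M$ and $h=M/(1+M)$, so that $\mathcal E_N(G)=\int rh\,dx/x$. Integrals in $x$ without limits are over $(0,\infty)$.

Let $U$ be standard exponential. Multiplying the gamma density by $a(x,\cdot)$ gives, for any $\varphi\ge0$,

$$
E_\theta\{a(x,X)\varphi(X)\}=z\mu(z)\,E\varphi(x+\theta U).\tag{A.1}
$$

In particular, $E_\theta a(x,X)=z\mu(z)$ and $E_\theta m(x,X)=\mu(z)$.

Any estimator can be written as $\hat\sigma_i^2=X_i/\hat r_i(X_i)$, where the function $\hat r_i$ depends on the other observations. Given $\theta$, the law of $X$ is $z^2\mu(z)\,dx/x$. For fixed variances, with $z_i=x/\sigma_i^2$, it follows that

$$
EL_1(\hat\sigma^2)=\int\sum_i\mu(z_i)E\{\hat r_i(x)-z_i\}^2\,\frac{dx}x.\tag{A.2}
$$

Under Model (1), completing the square shows that $\hat r_i=r$ is the Bayes rule and that

$$
\operatorname{Reg}(\hat\sigma^2,G)=\frac1N\sum_i\int M\,E(\hat r_i-r)^2\,\frac{dx}x.\tag{A.3}
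$$

**Proof of Theorem 2.1.** Fix the variances. Consider the event that $1<X_1<X_2<2$ and all other observations are below $1$. On this event, $\hat\sigma^2_{1,F}\le X_2-X_1$. The density of $(X_1,X_2)$ is bounded below on this triangle, and $(x_2-x_1)^{-2}$ is not integrable there. So the risk is infinite for every value of the variances. ∎

**Proof of (4).** The first bound follows from (3), $h\le M$ and $\beta\int\mu(z)\,dz/z=1/(\beta+1)$.

For the second, write $M=M_1+M_2$, where $M_1$ comes from $|\log\theta|\le L$. Then $h\le\min(1,M_1)+M_2$. Since $\mu(z)\le C\min(z,1/z)^\beta$, we have $M_1(x)\le CN\exp\{-\beta(|\log x|-L)_+\}$. Integrating both terms gives the bound. ∎

The upper bounds rest on two lemmas.

**Lemma A.1.** *Let $(\xi_j,m_j)$ be finitely many independent pairs with $m_j\ge0$ and $Em_j^2\le Em_j<\infty$. Put $\hat M=\sum m_j$, $M=E\hat M$, $V=\sum E\xi_j^2$ and $S=\sum(\xi_j-E\xi_j)$. Then*

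$$
E\frac1{(1+\hat M)^2}\le\frac C{(1+M)^2},\qquad E\frac{S^2}{(1+\hat M)^2}\le\frac{CV}{(1+M)^2}.
$$

*Proof.* Let $\mu_j=Em_j$. The hypothesis implies $\mu_j\le1$. For $0\le t\le1$,

$$
Ee^{-tm_j}\le1-t\mu_j+t^2\mu_j/2\le e^{-t\mu_j/2}.
$$

By centering and the Cauchy–Schwarz inequality,

$$
|E(\xi_j-E\xi_j)e^{-tm_j}|=|E(\xi_j-E\xi_j)(e^{-tm_j}-1)|\le t(\mu_jE\xi_j^2)^{1/2}.
$$

Expanding $S^2$ and using independence, we obtain

$$
Ee^{-t\hat M}\le e^{-tM/2},\qquad ES^2e^{-t\hat M}\le e\,V(1+t^2M)\,e^{-tM/2}.
$$

For $v\ge0$ we have $(1+v)^{-2}\le2e\int_0^1te^{-tv}dt$, as is seen by restricting the integral to $t\le1/(1+v)$. Both claims now follow from $\int_0^1t(1+t^2M)e^{-tM/2}dt\le C(1+M)^{-2}$. ∎

**Lemma A.2.** *Let $k\ge4$, let $N>0$ be real, and put $W(x)=N\int E_\theta m(x,X)^2\,dG(\theta)$. For every $G$,*

$$
\int\left\{\frac{r^2M}{(1+M)^2}+\frac{r^2W}{1+M}\right\}\frac{dx}x\le C\,\mathcal E_N(G).
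$$

*Proof.* The function $x^{-\beta}M(x)$ is a Laplace transform, so it is decreasing and log-convex. Its logarithmic derivative is $-r(x)/x$. Hence

$$
r(x)\le2r(u),\qquad h(x)\le2^\beta h(u)\qquad(u\le x\le2u).\tag{A.4}
$$

It suffices to bound the integral of each term over $[u,2u]$ by $Cr(u)h(u)$. Integrating these bounds against $du/u$ then proves the lemma by Fubini's theorem.

For the first term, $xh'=(\beta-r)M/(1+M)^2$ gives

$$
\int_u^{2u}\frac{rM}{(1+M)^2}\frac{dx}x\le h(u)+\beta\int_u^{2u}h\,\frac{dx}x\le Ch(u).
$$

The remaining factor $r$ is bounded by (A.4).

For the second term, (A.1) and $a,m\le1$ give

$$
E_\theta m(x,X)^2\le\mu(z)\min(1,2/z)\le\frac{3\mu(z)}{1+z}.
$$

On the other hand,

$$
\int_x^{2x}\mu(t/\theta)\frac{dt}t\ge\mu(z)\frac{1-e^{-z}}{2z}\ge\frac{\mu(z)}{2(1+z)}.
$$

Thus $W(x)\le6\int_x^{2x}M(t)\,dt/t$. Using $1/(1+M)=h/M$ and (A.4),

$$
\int_u^{2u}\frac{r^2W}{1+M}\frac{dx}x\le Cr(u)h(u)\int_u^{4u}\left\{\int_u^tr(x)\frac{M(t)}{M(x)}\frac{dx}x\right\}\frac{dt}t .
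$$

Here $M(t)/M(x)=(t/x)^\beta\exp\{-\int_x^tr(v)\,dv/v\}$. The product of $r(x)/x$ and this exponential is the derivative of the exponential in $x$. The inner integral is therefore at most $4^\beta$. ∎

**Proof of Theorem 3.1.** Condition on $X_i=x$. Then $\hat A(x)$ and $\hat M(x)$ are sums of $N-1$ independent variables in $[0,1]$. Their means are within $1$ of $A(x)$ and $M(x)$.

Suppose that $\epsilon\nu(x)\ge8(\beta+2)$ and that both sums have relative deviation at most $\epsilon/8$ from their means. For either estimator, the numerator and denominator then have relative error at most $\epsilon/4$, so $\Delta_i\le\epsilon$. Chernoff's bound gives

$$
P(\Delta_i>\epsilon\mid X_i)\le C\exp\{-c\epsilon^2\nu(X_i)\}.\tag{A.5}
$$

After enlarging $C$, this also holds when $\epsilon\nu(X_i)<8(\beta+2)$. A union bound proves the first claim.

Now let $k\ge5$. For $\varphi\ge0$ we have $E\sum_i\varphi(X_i)=\int\varphi\,\Pi\,dx/x$, where

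$$
\Pi=N\int z^2\mu(z)\,dG=(\beta+1)A-xA'.
$$

The function $A$ vanishes at $0$ and $\infty$. Integration by parts, (3) and Lemma A.2 give

$$
\int\frac{\Pi}{(1+A)^2}\frac{dx}x=(\beta+1)\int\frac A{(1+A)^2}\frac{dx}x\le(\beta+1)\int\frac{A+M}{1+M}\frac{dx}x\le C\mathcal E_N(G),
$$

$$
\int\frac{\Pi}{(1+M)^2}\frac{dx}x=\int\left\{\frac{(\beta+1)A}{(1+M)^2}+\frac{2A(A-\beta M)}{(1+M)^3}\right\}\frac{dx}x\le C\mathcal E_N(G).
$$

Apply these two inequalities with $N/t$ in place of $N$, which divides $A$, $M$ and $\Pi$ by $t$. Since $\mathcal E_{N/t}\le\mathcal E_N$,

$$
E\sum_i\{1+\nu(X_i)/t\}^{-2}\le Ct\,\mathcal E_N(G).
$$

This gives the second claim. With $t=\epsilon^{-2}$ and (A.5), it gives the third. ∎

**Proof of Theorem 3.2.** (i) Compute $A$, $M$, $W$ and $r$ from $G_N$. By (A.2), the infimum over $\phi$ is attained by $\hat r_i=r$.

Fix $x$. Put $m_j=m(x,X_j)$, $\mu_j=Em_j$ and $\xi_j=a(x,X_j)-rm_j$. Then

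$$
E\xi_j=\mu_j(z_j-r),\qquad\sum_jE\xi_j=0,\qquad V:=\sum_jE\xi_j^2\le A+r^2W.
$$

Define

$$
w=\frac{\beta-r+\sum_j\xi_j}{1+\sum_jm_j},\qquad w_i=\frac{\beta-r+\sum_{j\ne i}\xi_j}{1+\sum_{j\ne i}m_j}.
$$

For estimator (2), $\hat r_i(x)=r+w_i$. By (A.2), the excess risk is $\int\mathcal R\,dx/x$, where

$$
\mathcal R=\sum_i\mu_iEw_i^2-2\sum_iE\xi_i\,Ew_i=\sum_i\mu_iEw_i^2+2\sum_iE\xi_i\,E(w-w_i).
$$

Put $Q=\{V+(r-\beta)^2\}/(1+M)^2$. We have $(\sum_{j\ne i}E\xi_j)^2=(E\xi_i)^2\le V$ and $1+M-\mu_i\ge(1+M)/2$. Lemma A.1 therefore gives $Ew_i^2\le CQ$.

Next,

$$
|w-w_i|=\frac{|\xi_i-m_iw_i|}{1+\sum_jm_j}\le\frac{|\xi_i|+m_i|w_i|}{1+\sum_{j\ne i}m_j}.
$$

The pair $(\xi_i,m_i)$ is independent of the other quantities on the right. By the Cauchy–Schwarz inequality and Lemma A.1,

$$
E|w-w_i|\le C\,\frac{E|\xi_i|+\mu_iQ^{1/2}}{1+M}.
$$

Since $\sum_i(E|\xi_i|)^2\le V$ and $\sum_i\mu_i^2\le M$, we conclude that

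$$
\mathcal R\le C\left(MQ+\frac V{1+M}\right)\le C\left\{\frac{A+r^2W}{1+M}+\frac{r^2M}{(1+M)^2}+\beta^2h\right\}.
$$

Lemma A.2 and (3) bound the integral by $C\mathcal E_N(G_N)$.

(ii) Condition on the variances, apply (i), and bound the infimum by taking $\phi$ to be the Bayes rule for $G$. By (3), $\mathcal E_N$ is concave in the prior, so $E\,\mathcal E_N(G_N)\le\mathcal E_N(G)$. ∎

**Proof of Corollary 3.1.** Given the data, each unit has nonnegative posterior excess loss. The sum over $\mathcal C$ is thus at most the sum over all units. For the second claim, apply Theorem 3.2(ii) to all $N+1$ units and use exchangeability. ∎

The lower bounds need two further lemmas, both valid for every $k\ge1$. Let $\gamma$ be the gamma law with shape $\alpha$ and scale $1$, and define

$$
T\psi(x)=\int_0^\infty\psi(x+t)e^{-t}dt .
$$

The operator $T$ is bounded on $L^2(\gamma)$. Indeed, $(T\psi)^2(x)\le2\int_0^\infty\psi(x+t)^2e^{-3t/2}dt$. After Fubini's theorem it remains to check that $\int_0^ux^{\alpha-1}e^{-(u-x)/2}dx\le Cu^{\alpha-1}$, which follows by splitting the integral at $u/2$.

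**Lemma A.3.** *There are constants $b,D_0\ge2$ and $0<x_0<x_1$, depending only on $k$ and with $D_0$ an integer, such that the following holds. For an integer $D\ge D_0$, put $\lambda_l=1+l/D$ and $I_D=[x_0D,x_1D]$. There are functions*

$$
\psi_p(x)=\sum_{l=0}^Dc_{pl}\lambda_l^\alpha e^{-lx/D},\qquad p=1,\dots,D,
$$

*orthonormal in $L^2(\gamma)$, such that*

$$
\sum_lc_{pl}=0,\qquad\sum_{p,l}|c_{pl}|\le b^D,\qquad\sum_p\int_{I_D}\psi_p\,(T-T^2)\psi_p\,d\gamma\ge\frac D{16}.
$$

*Proof.* Let $1,\psi_1,\dots,\psi_D$ be an orthonormal basis of $\mathcal V=\operatorname{span}\{e^{-lx/D}:0\le l\le D\}$. Each function $\lambda_l^\alpha e^{-lx/D}$ has $\gamma$-integral $1$, so $\sum_lc_{pl}=0$.

*Coefficients.* A unit vector $\psi\in\mathcal V$ equals $P(e^{-x/D})$ for a polynomial $P$ of degree at most $D$. The density of $\gamma$ is at least $ce^{-3D}$ on $[D,2D]$, so

$$
\int_{e^{-2}}^{e^{-1}}P(v)^2dv\le Ce^{3D}.
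$$

Expand $P$ in the orthonormal Legendre polynomials of this interval. By their three-term recurrence, the absolute coefficients of the $l$th one sum to at most $C^{l+1}$. Hence those of $P$ sum to at most $b_0^D$, for a constant $b_0\ge1$. Take $b=2b_0$.

*Trace.* We have $Te^{-lx/D}=\lambda_l^{-1}e^{-lx/D}$. Thus $T-T^2$ maps $\mathcal V$ into itself and annihilates constants. Computing its trace in the two bases gives

$$
\sum_{p=1}^D\int\psi_p(T-T^2)\psi_p\,d\gamma=\sum_{l=0}^D\frac{\lambda_l-1}{\lambda_l^2}\ge\frac D8.\tag{A.6}
$$

*Localization.* Let $K=\sum_p\psi_p^2$. Fix $\delta\in(0,1)$ and suppose $D\ge1/\delta$. We have $K\le Db_0^{2D}$ and $\gamma(y,\infty)\le2^\alpha e^{-y/2}$. A large $x_1$ therefore gives $\int_{x_1D}^\infty K\,d\gamma\le\delta D$.

The function $K$ is unchanged by rotations of $\psi_1,\dots,\psi_D$. Let $s=\lceil\delta D\rceil\le2\delta D$. Rotate so that all but at most $s$ of these functions have vanishing derivatives of orders $0,\dots,s-1$ at zero. For each such function $|\psi_p^{(s)}|\le b_0^D$. If $x_0$ is small enough, Taylor's theorem gives, on $[0,x_0D]$,

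$$
|\psi_p|\le b_0^D\frac{(x_0D)^s}{s!}\le\left\{b_0(ex_0/\delta)^\delta\right\}^D\le\delta^{1/2}.
$$

Hence $\int_0^{x_0D}K\,d\gamma\le s+\delta D\le3\delta D$.

By the Cauchy–Schwarz inequality, the part of (A.6) outside $I_D$ is at most $2\|T-T^2\|\delta^{1/2}D$ in absolute value. Choose $\delta$ to make this at most $D/16$, and take $D_0\ge1/\delta$. ∎

For a measure $H$, write $\lambda=1/\theta$ and define

$$
\ell_s(x;H)=\int\lambda^{\alpha-s}e^{-(\lambda-1)x}\,dH(\theta),\qquad s=0,1,2.
$$

Under a prior $H$, the observation has density $\ell_0$ with respect to $\gamma$, and $d:=r/x=\ell_1/\ell_2$. With $\hat d_i=\hat r_i/x$, the integrand of (A.3) becomes

$$
M(\hat r_i-r)^2\,\frac{dx}x=N\ell_2\,(\hat d_i-d)^2\,d\gamma.\tag{A.7}
$$

Let $0<\epsilon<1/2$, $\eta=\epsilon(2b)^{-D}$ and $\tau\in[-\eta,\eta]^D$. Set

$$
H_{D,\tau}=(1-\epsilon)\delta_1+\sum_{l=0}^D\Big(\frac\epsilon{D+1}+\sum_p\tau_pc_{pl}\Big)\delta_{1/\lambda_l}.
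$$

By Lemma A.3, this is a probability measure on $[1/2,1]$. Give the $\tau_p$ independent densities $\eta^{-1}\cos^2\{\pi\tau_p/(2\eta)\}$. Each of these has Fisher information $\pi^2/\eta^2$.

**Lemma A.4.** *There is an $\epsilon>0$, depending only on $k$, with the following property. Let $D\ge D_0$ and $G_\tau=gH_{D,\tau}+H'$, where $0<g\le1$ and $H'$ is a fixed measure of mass $1-g$. Suppose that*

$$
\ell_s(x;H')\le2\epsilon g\qquad(s=1,2;\ x\in I_D).\tag{A.8}
$$

*Then the function $d_\tau=\ell_1/\ell_2$ of $G_\tau$ lies in $[1/2,2]$ on $I_D$. Moreover, any $\hat d$ based on $N-1$ observations satisfies*

$$
N\,E\int_{I_D}\ell_2\,(\hat d-d_\tau)^2\,d\gamma\ge cD\min\{1,Ng(2b)^{-2D}\},
$$

*where the expectation is over $\tau$ and the data.*

*Proof.* On $I_D$ we have $|\ell_s/g-1|\le C\epsilon$ for $s=1,2$. Hence $|d_\tau-1|\le C\epsilon$, which gives the first claim for small $\epsilon$.

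Writing $\partial_p=\partial/\partial\tau_p$, we have $\partial_p\ell_s=gT^s\psi_p$, and so

$$
\partial_pd_\tau=(g/\ell_2)(T\psi_p-d_\tau T^2\psi_p).
$$

Put $\Phi_p(\tau)=\int_{I_D}\psi_pd_\tau\,d\gamma$. Lemma A.3 and the boundedness of $T$ give, for small $\epsilon$ and every $\tau$,

$$
\sum_p\partial_p\Phi_p\ge D/16-C\epsilon D\ge D/32.\tag{A.9}
$$

One observation has Fisher information $\int g^2\psi_p^2\ell_0^{-1}d\gamma\le2g$ for $\tau_p$, because $\ell_0\ge g/2$.

We use the van Trees inequality (Gill & Levit, 1995). Suppose that a smooth one-parameter model has total Fisher information at most $I$. Suppose also that the parameter has a smooth prior density on an interval, vanishing at the endpoints and with information $I_0$. Then any estimator of a smooth function $\Phi$ has Bayes mean squared error at least $(E\Phi')^2/(I+I_0)$.

We may assume that the risk in the lemma is finite, so that $\hat\Phi_p=\int_{I_D}\psi_p\hat d\,d\gamma$ is defined. Apply the inequality to $\hat\Phi_p$ with the other coordinates of $\tau$ fixed, and average using Jensen's inequality. By (A.9) and the Cauchy–Schwarz inequality,

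$$
\sum_pE(\hat\Phi_p-\Phi_p)^2\ge\frac{\sum_p(E\partial_p\Phi_p)^2}{2Ng+\pi^2/\eta^2}\ge\frac{D/1024}{2Ng+\pi^2/\eta^2}.
$$

Bessel's inequality and $\ell_2\ge g/2$ complete the proof. ∎

**Proof of Theorem 3.3.** For the upper bound, couple $G$ and $G'\in\mathcal H(G)$ so that $\theta'/\theta\in[\Lambda^{-1},\Lambda]$. Then $\mu(x/\theta')\le\Lambda^{2\beta}\mu\{x/(\Lambda\theta)\}$. By (3), $\mathcal E_N(G')\le\Lambda^{2\beta}\mathcal E_N(G)$, and Theorem 3.2 applies.

For the lower bound, fix the constants of Lemmas A.3 and A.4. Choose $\kappa\in(0,1]$ with $\kappa x_1\le1$ and $4\kappa\log(2b)\le1$. The number $\Lambda>4$ is chosen last, large enough that $\rho=\Lambda^{-\beta/2}\le1/2$ and that the estimates below hold. Define

$$
g_j=G(\Lambda^{j-1},\Lambda^j],\qquad n_j=Ng_j,\qquad\bar n_j=\max_{l\ge j}n_l\rho^{l-j},\qquad\mathcal S=\sum_j\min(1,\bar n_j).
$$

The sum is finite because $\sum_j\bar n_j\le2N$.

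*Step 1: $\mathcal E_N(G)\le C\mathcal S$.* Let $\tilde n_j=\max_ln_l\rho^{|l-j|}$. For $x\in(\Lambda^{j-1},\Lambda^j]$, the bound $\mu(z)\le C\min(z,1/z)^\beta$ gives

$$
M(x)\le C\sum_ln_l\rho^{2|l-j|}\le C\tilde n_j.
$$

Hence $\mathcal E_N(G)\le C\sum_j\min(1,\tilde n_j)$.

For $y>0$, the set $\{j:\bar n_j>y\}$ is a union of integer intervals $[l-q_l,l]$. The set $\{j:\tilde n_j>y\}$ is the union of the corresponding intervals $[l-q_l,l+q_l]$. Each maximal run in the first set is thereby extended by at most its own length. So the second set is at most twice as large as the first. Integrating over $y\in(0,1)$ gives $\sum_j\min(1,\tilde n_j)\le2\mathcal S$.

*Step 2: selection of scales.* Since $\bar n_j=\max(n_j,\rho\bar n_{j+1})$, the numbers

$$
v_j=\log\frac{1+\bar n_j}{1+\rho\bar n_{j+1}}
$$

are nonnegative. Shifting the index in the denominators gives

$$
\sum_jv_j=\sum_j\log\frac{1+\bar n_j}{1+\rho\bar n_j}\ge\frac{\mathcal S}4 .
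$$

Call $j$ *active* if $v_j>0$, and then set $D_j=D_0+\lfloor\kappa v_j\rfloor$. For active $j$,

$$
\bar n_j=n_j\ge e^{v_j}-1,\qquad\rho\bar n_{j+1}\le n_je^{-v_j},\qquad D_j\ge\kappa(1+v_j).\tag{A.10}
$$

Call an active $j$ *masked* if $n_{j-i}>n_j\exp(\Lambda^{i/2}D_j)$ for some $i\ge1$. In that case, telescoping and Jensen's inequality give

$$
\sum_{l=j-i}^{j-1}v_l\ge\log\frac{1+n_j\exp(\Lambda^{i/2}D_j)}{1+n_j}\ge\frac{n_j}{1+n_j}\Lambda^{i/2}D_j\ge\kappa\Lambda^{i/2}v_j .
$$

The last step uses (A.10) and $n_j/(1+n_j)\ge v_j/(1+v_j)$. Consequently, for large $\Lambda$,

$$
\sum_{j\text{ masked}}v_j\le\kappa^{-1}\sum_{i\ge1}i\Lambda^{-i/2}\sum_lv_l\le\frac12\sum_lv_l .
$$

There is thus a finite set $J$ of active, unmasked indices with $\sum_{j\in J}v_j\ge\mathcal S/16$.

*Step 3: a family of priors.* For $j\in J$, distribute mass $g_j$ according to $H_{D_j,\tau^{(j)}}$ dilated by $\Lambda^j$, with the vectors $\tau^{(j)}$ independent. For $j\notin J$, put mass $g_j$ at $\Lambda^j$. Component $j$ is supported in $[\Lambda^j/2,\Lambda^j]$, so every resulting prior belongs to $\mathcal H(G)$.

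Fix $j\in J$, condition on the other vectors, and rescale so that $\Lambda^j$ becomes $1$. We verify (A.8) for $x\in I_{D_j}$ and $s=1,2$.

Component $j+i$ has $\lambda\le2\Lambda^{-i}$. By (A.10), $n_{j+i}\rho^i\le n_je^{-v_j}$. The components above $j$ therefore contribute to $\ell_s/g_j$ at most

$$
\sum_{i\ge1}\frac{n_{j+i}}{n_j}2^\beta\rho^{2i}e^{x_1D_j}\le2^{\beta+1}\rho\,e^{x_1D_0}.
$$

Component $j-i$ has $\lambda\in[\Lambda^i,2\Lambda^i]$. Since $j$ is unmasked, the components below $j$ contribute at most

$$
\sum_{i\ge1}(2\Lambda^i)^{\alpha-1}\exp\left[-\{(\Lambda^i-1)x_0-\Lambda^{i/2}\}D_j\right].
$$

Both bounds are at most $\epsilon$ once $\Lambda$ exceeds a constant depending only on $k$.

*Step 4: summation.* By (A.7) and Lemma A.4, the interval $\Lambda^jI_{D_j}$ contributes at least $cD_j\min\{1,n_j(2b)^{-2D_j}\}$ to the regret (A.3) averaged over the family. We have $n_j\ge e^{v_j}-1\ge v_je^{v_j/2}$ and $(2b)^{-2D_j}\ge ce^{-v_j/2}$. The contribution is therefore at least

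$$
c(1+v_j)\min(1,v_j)\ge cv_j.
$$

These intervals are disjoint. Indeed, in the original scale, Lemma A.4 gives $d\in[\Lambda^{-j}/2,2\Lambda^{-j}]$ on the $j$th interval, and $\Lambda>4$. Summing over $J$, every estimator has average regret at least $c\mathcal S$. Step 1 completes the proof. ∎

**Proof of Corollary 3.2.** The upper bounds follow from Theorem 3.2 and (4). Take $L=\log R$ in (i). In (ii), take $L=N^{1/(p+1)}$ and use Markov's inequality. For the lower bounds we use the family above, over which the minimax regret is at least $c\mathcal S$.

(i) By scale invariance, replace $[1,R]$ with $[1/2,R/2]$. Let $L=1+\lfloor\log_\Lambda(R/2)\rfloor\ge c\log R$, and let $G$ be uniform on $\{1,\Lambda,\dots,\Lambda^{L-1}\}$. All priors in the family are supported on $[1/2,R/2]$. If $L\ge N$, then $\mathcal S\ge N$. Otherwise, counting also the negative indices with $\bar n_j\ge1$,

$$
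\mathcal S\ge L+\left\lfloor\frac{\log(N/L)}{\log(1/\rho)}\right\rfloor\ge c(L+\log N).
$$

(ii) Let $L=\lceil N^{1/(p+1)}\rceil$. Put mass $c_0/N$ at each of $\Lambda,\dots,\Lambda^L$, and the remaining mass at $1$. If $c_0=c_0(k,p)$ is small, every prior in the family satisfies

$$
E|\log\sigma^2|^p\le(\log2)^p+c_0L^{p+1}(\log\Lambda)^p/N\le1.
$$

Here $\mathcal S\ge c_0L$. ∎

**Proof of Theorem 3.4.** Apply Lemma A.4 with $g=1$, $H'=0$ and $D=D_0+\lfloor\log N/\{2\log(2b)\}\rfloor$. After rescaling, this gives the lower bound $c\log(N+1)$ over the priors on $[1,2]$, for every $k$. Theorem 3.2 and (3) then settle both parts for $k=4$.

*Part (i) for $k\neq4$.* The rule $\hat\sigma_i^2\equiv\infty$ has regret at most $N$. For $k\ge5$, the lower bound $cN$ is Corollary 3.2(i) with $R=e^N$, whose proof uses finitely supported priors.

Let $k\le3$, and put $q=-\beta\in\{1/2,1,3/2\}$. If every $\hat r_i$ vanishes almost everywhere, the regret under $\delta_1$ is $N$. Otherwise some $\hat r_i$ is positive on a set of positive measure. Under the prior $(\delta_1+\delta_R)/2$, there is probability $2^{-N}$ that $\sigma_i^2=R$ and all other variances equal $1$. Given this event,

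$$
E(\sigma_i^2/\hat\sigma_i^2)^2=\frac{R^q}{\Gamma(\alpha)}\int x^{-q}e^{-x/R}E\hat r_i(x)^2\,\frac{dx}x\to\infty\qquad(R\to\infty).
$$

The Bayes risk is at most $N$, so the worst-case regret is infinite.

*The upper bound in part (ii) for $k\le3$.* Constants may now depend on $R$. We bound (A.3), using $r\le x$. With the sums taken over the $N-1$ indices $j\neq i$,

$$
\hat r_i-r=\frac{\sum_j\xi_j-r}{1+\sum_jm_j},
$$

where $m_j=m(x,X_j)$, $\xi_j=a(x,X_j)-rm_j$ and $E\xi_j=0$.

First let $x\ge1$, so that $z\ge x/R\ge1/R$. By (A.1), $E_\theta a^2\le Cz\mu(z)$ and $E_\theta m^2\le C\mu(z)/x$. Hence $\sum_jE\xi_j^2\le CA$. Lemma A.1, applied to $m_j/C$, gives

$$
E(\hat r_i-r)^2\le C\,\frac{A+r^2}{(1+M)^2}.
$$

Since $\beta<0$, we have $A\le-xM'$. Also $M\le CNe^{-x/R}$ for $x\ge1$. The contribution of this range to (A.3) is therefore at most

$$
C\int_1^\infty(h-xh')\,dx\le C\Big(1+\int_1^\infty h\,dx\Big)\le C\log N.
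$$

Now let $x<1$, and put $d=r/x\le1$. Then $\hat r_i-r=x(\sum_j\zeta_j-dx^q)/Y$, where

$$
\zeta_j=X_j^{1-\alpha}\mathbb I(X_j>x)\{1-d\cdot(X_j-x)\},\qquad Y=x^q+\sum_jX_j^{1-\alpha}(X_j-x)_+ .
$$

The $\zeta_j$ are independent and centered, and

$$
E\zeta_j^4\le C\int_x^\infty t^{3-3\alpha}(1+t)^4e^{-t/R}dt\le Cx^{-1/2}.
$$

So $E(\sum_j\zeta_j-dx^q)^4\le CN^2x^{-1/2}$.

Let $Z=\#\{j\ne i:X_j>2\}$, a binomial variable whose success probability is bounded below. Since $Y\ge Z/2$, Chernoff's bound gives $E(Y^{-4};Z\ge1)\le CN^{-4}$.

Considering $X_j\le2x$ and $X_j>2x$ separately shows that $Y\ge cX_j^q$ for each $j$. Thus $Y^{-4}\le C\prod X_j^{-4q/13}$, where the product is over any thirteen of the indices. This product is integrable because $4q/13<1/2\le\alpha$. By independence of the remaining observations, $E(Y^{-4};Z=0)\le Ce^{-cN}$.

The Cauchy–Schwarz inequality now gives $E(\hat r_i-r)^2\le Cx^{7/4}/N$. As $M\le CNx^{-3/2}$ for $x<1$, this range contributes at most $C\int_0^1x^{-3/4}dx\le C$ to (A.3). ∎
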